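\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\U}{\mathbb U}
\newcommand{\ABC}{\mathrm{ABC}}

\title{Sharp tail and skewness bounds for the limit law of\\ area between curves statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the null hypothesis, the scaled area between two estimated cumulative incidence functions converges to the $L^1$ norm of a Gaussian process. This limit was recently shown to be non-normal. We determine how far from normal it is, for an arbitrary covariance function. The main result extends the Laurent--Massart inequality from Gaussian quadratic forms to Gaussian $L^1$ norms, with the exact variance and with both constants optimal. We also bound the third cumulant from both sides with optimal constants, which gives a necessary and sufficient spectral condition for approximate normality. The normal law and the chi-square law with one degree of freedom are the extreme cases, and both are approached within the competing risks model if left-truncation is allowed. In the Gaussian limit experiment and for levels up to $10\%$, these results determine the sample size required by the area test up to a factor depending only on level and power. Up to such a factor, crossing of the curves has no effect, and an explicit Cram\'er--von Mises test is always at least as efficient.
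\end{abstract}

\section{Introduction}
Treatments in competing risks studies are usually compared through their cumulative incidence functions (CIFs). The tests of Gray (1988) and Pepe (1991) accumulate signed differences, which can cancel when the curves cross. The area between the curves (ABC) avoids this cancellation. It was proposed as a test statistic by Lin and Xu (2010) for survival functions and by Lyu et al.\ (2020) for CIFs, in standardized form and with a normal reference distribution. Liu et al.\ (2020) and Mack et al.\ (2026) showed that this reference distribution is wrong. The null limit is the $L^1$ norm of a Gaussian process, which is bounded from below. Mack et al.\ therefore calibrate the test by a wild bootstrap, and they report good power against crossing CIFs in simulations.

Two questions remain. The test rejects in the upper tail, about which the support argument says nothing. How heavy can this tail be after standardization, and when is the normal approximation nearly correct? Secondly, which alternatives does the area test detect, and how large can its advantage over a quadratic test be? Both are questions about $L^1$ norms of arbitrarily correlated Gaussian variables. Such norms also occur as limits of empirical Wasserstein distances (del Barrio et al., 1999).

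For quadratic forms, such questions are settled by diagonalization, which gives the inequality of Laurent and Massart (2000). An $L^1$ norm cannot be diagonalized. Gaussian concentration (Borell, 1975) measures its deviations by the Lipschitz constant, which can exceed the standard deviation by an arbitrarily large factor. Second-order inequalities such as those of Adamczak and Wolff (2015) need bounded higher derivatives, and the estimates of Paouris and Valettas (2018b) for subspaces of $L^p$ concern a suitably chosen covariance. For the \emph{lower} tail of any convex function, Paouris and Valettas (2018a) proved a sub-Gaussian bound in terms of the variance; see also Valettas (2019) and, for the optimal exponent, Chen (2023). Paouris and Valettas also raise the question of variance-sensitive upper tail bounds, and note that little is possible for general norms.

We prove such an upper tail bound for all Gaussian $L^1$ norms, with optimal constants. To our knowledge it is new even with unspecified constants. We then show that the skewness is comparable to an explicit spectral ratio, and that it determines the distance to the normal law in the Zolotarev metric. The resulting criterion for normality requires neither stationarity, as in Breuer and Major (1983), nor a fixed Wiener chaos, as in the two-sided bounds of Nourdin and Peccati (2015). Finally, we derive a sample size formula that holds up to constants for every covariance, in the limit experiment and at levels up to $10\%$. For independent coordinates, the alternatives detected by $p$-norm tests were characterized by Kock and Preinerstorfer (2023).

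Section 2 fixes the notation, and Section 3 states the main results. Sections 4 and 5 treat critical values and power. Section 6 constructs extremal competing risks designs, and Section 7 discusses the scope of the results. All proofs are in the Appendix.

\section{Model and Notation}
Consider two independent samples with total size $n$ and limiting proportions $\kappa^{(1)},\kappa^{(2)}\in(0,1)$. There are two competing risks, and observation is subject to independent left-truncation and right-censoring. In group $j$, let $\alpha_k^{(j)}$ and $F_k^{(j)}$ be the hazard and the CIF of cause $k$. Assume that the proportion at risk converges uniformly in probability to a function $y^{(j)}$ that is bounded away from zero on $(0,t_2]$. We call these quantities, together with a window $[t_1,t_2]$, a \emph{design}.

Let $\hat F_1^{(j)}$ be the Aalen--Johansen estimators. If $F_1^{(1)}=F_1^{(2)}$ on $[t_1,t_2]$, then by Theorem 2 of Mack et al.\ (2026),
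\[
T_n^{\ABC}=\sqrt n\int_{t_1}^{t_2}|\hat F_1^{(1)}(t)-\hat F_1^{(2)}(t)|\,dt\ \xrightarrow{d}\ T=\int|\U(t)|\,dt .
\]
Here $\U$ is a continuous centered Gaussian process on $[t_1,t_2]$ with covariance $\Gamma=\sum_j\Gamma^{(j)}/\kappa^{(j)}$. Omitting the group index on the right,
\begin{equation}\label{cov}
\begin{split}
\Gamma^{(j)}(s,t)={}&\int_0^{s\wedge t}\{1-F_2(u)-F_1(s)\}\{1-F_2(u)-F_1(t)\}\frac{\alpha_1(u)}{y(u)}\,du\\
&+\int_0^{s\wedge t}\{F_1(u)-F_1(s)\}\{F_1(u)-F_1(t)\}\frac{\alpha_2(u)}{y(u)}\,du .
\end{split}
\end{equation}

Our inequalities do not use the form \eqref{cov}. From now on, $dt$ may be any $\sigma$-finite measure, and $\U$ is any process of the form
\[
\U(t)=\sigma(t)X_t,\qquad X_t=W(u_t),\qquad 0<\int\sigma(t)\,dt<\infty .
\]
Here $W$ is an isonormal Gaussian process on a separable Hilbert space, $(u_t)$ is a measurable family of unit vectors, and $\sigma(t)$ is the standard deviation of $\U(t)$. Points with $\sigma(t)=0$ are discarded. This covers all nonzero centered Gaussian vectors and continuous Gaussian processes on compact intervals. It also covers weighted areas, and sums of areas over dependent causes or endpoints.

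Put $\mu(dt)=\sigma(t)\,dt$ and $\rho(s,t)=\langle u_s,u_t\rangle$, and define
\[
A=\int u_t\otimes u_t\,\mu(dt),\qquad \lambda=\|A\|_{\mathrm{op}},\qquad \|A\|_2^2=\tr A^2=\iint\rho^2\,d\mu\,d\mu .
\]
The nonzero eigenvalues of $A$ are those of the kernel $\rho$ on $L^2(\mu)$. They are also the weights in the chi-square expansion of the Cram\'er--von Mises functional $\int\U(t)^2/\sigma(t)\,dt$.

Throughout, $N$ is standard normal with density $\phi$ and distribution function $\Phi=1-\bar\Phi$, and
\[
c=E|N|=\sqrt{2/\pi},\qquad V=\Var T,\qquad Z=(T-ET)/\sqrt V .
\]
By the formula of Nabeya (1951),
\begin{equation}\label{moments}
ET=c\int\sigma\,dt,\qquad V=c^2\iint v(\rho)\,d\mu\,d\mu,\qquad v(x)=\sqrt{1-x^2}+x\arcsin x-1 .
\end{equation}
The power series $v(x)=x^2/2+x^4/24+\cdots$ has nonnegative coefficients. Hence
\begin{equation}\label{Vbounds}
\tfrac12c^2\|A\|_2^2\le V\le(1-c^2)\|A\|_2^2,\qquad\text{and so}\qquad c\lambda\le\sqrt{2V}.
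\end{equation}

\section{Limit Distribution of the Area Statistic}
The following inequality is our main result.

\begin{theorem}\label{tail}
For every process $\U$ as in Section 2 and $0\le\theta<1/(c\lambda)$,
\[
\log Ee^{\theta(T-ET)}\le\frac{\theta^2V}{2(1-c\lambda\theta)} .
\]
Consequently, for all $x>0$,
\begin{equation}\label{LM}
P\big(T-ET>\sqrt{2Vx}+c\lambda x\big)\le e^{-x}
\qquad\text{and}\qquad
P\big(Z>\sqrt{2x}+\sqrt2\,x\big)\le e^{-x}.
\end{equation}
\end{theorem}

The second bound in \eqref{LM} does not depend on the design. It coincides with the Laurent--Massart bound for the standardized chi-square variable $(N^2-1)/\sqrt2$. Section 6 shows that neither constant in the first bound can be reduced. Together with the bound $P(Z<-\sqrt{2x})\le e^{-x}$ of Chen (2023), Theorem \ref{tail} implies that all moments of $Z$ are bounded uniformly in $\U$.

To measure the error of the normal approximation, we use the Zolotarev distance
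\[
\zeta_3(Z,N)=\sup\{|Ef(Z)-Ef(N)|:\ f''\text{ is $1$-Lipschitz}\}.
\]

\begin{theorem}\label{skew}
For every process $\U$ as in Section 2,
\begin{equation}\label{k3}
\tfrac14c^3\tr A^3\le E(T-ET)^3\le c^3\tr A^3,
\end{equation}
and both constants are optimal over this class. Furthermore,
\begin{equation}\label{zol}
0.57\,\frac{\tr A^3}{\|A\|_2^3}\ \le\ 6\,\zeta_3(Z,N)=EZ^3\ \le\ \sqrt8\,\frac{\tr A^3}{\|A\|_2^3}\ \le\ \sqrt8 .
\end{equation}
Along any sequence of such processes, $Z\xrightarrow{d}N$ if and only if $\lambda/\|A\|_2\to0$.
\end{theorem}

Since $\tr A^3\cdot\tr A\ge\|A\|_2^4$, the ratio in \eqref{zol} is at least $\|A\|_2/\tr A$. This is the root mean square correlation of $\U$, with time points weighted by $\mu$. The skewness of the ABC limit is therefore at least $0.57$ times that correlation, which quantifies the non-normality found by Mack et al.\ (2026).

\begin{remark}
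For $1\le p\le2$, the space $L^p$ embeds isometrically into $L^1$ (Bretagnolle et al., 1966). Thus the second bound in \eqref{LM} and the bound $EZ^3\le\sqrt8$ also hold for standardized Gaussian $L^p$ norms with $1\le p\le 2$. Both fail for the supremum norm. Indeed, $\max(|N|,M)$ is a limit, with all moments, of weighted maxima of independent half-normal variables, and its skewness diverges as $M\to\infty$.
\end{remark}

\section{Wild Bootstrap and Moment Based Tests}
With standard normal multipliers, the wild bootstrap difference process of Mack et al.\ (2026) is exactly Gaussian given the data. Theorems \ref{tail} and \ref{skew} therefore apply to the bootstrap distribution at every sample size. Let $\hat\sigma,\hat V,\hat\lambda$ be computed from the conditional covariance of this process, and let $q^*_{n,\alpha}$ be the conditional $(1-\alpha)$-quantile of its $L^1$ norm.

\begin{corollary}\label{boot}
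For standard normal multipliers, every data set and $\alpha\in(0,1)$,
\[
q^*_{n,\alpha}\le c\int_{t_1}^{t_2}\hat\sigma\,dt+\sqrt{2\hat V\log(1/\alpha)}+c\hat\lambda\log(1/\alpha).
\]
In every null design with $\Gamma\not\equiv0$, the test that rejects when $T_n^{\ABC}$ exceeds the right-hand side has asymptotic level at most $\alpha$.
\end{corollary}

\begin{remark}\label{working}
Lin and Xu (2010) replace the correlations between the absolute differences by the working value $1/2$. In the limit, this replaces $V$ by $V^\circ=\frac12(1-c^2)(\int\sigma\,dt)^2$. An inequality of Sz\'ekely and Bakirov (2003) gives the worst case of this rule:
\[
\sup_{\text{designs}}P\big(|T-ET|>1.96\sqrt{V^\circ}\big)=P\Big(|N|>c+1.96\sqrt{(1-c^2)/2}\Big)\approx0.102 .
\]
Thus it can double the nominal level of $5\%$.
\end{remark}

\section{Local Power}
We study power in the limit experiment in which $\U+h$ is observed, where $h$ is deterministic and $0<\int h^2/\sigma\,dt<\infty$. Consider the statistics
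\[
T_h=\int|\U+h|\,dt\qquad\text{and}\qquad Q_h=\int(\U+h)^2/\sigma\,dt .
\]
Let $\beta^{\ABC}(h)$ and $\beta^Q(h)$ be the probabilities that they exceed their null $(1-\alpha)$-quantiles. The sample size that the area test needs for power $\beta$ is
\[
n^{\ABC}(h)=\inf\{n\in(0,\infty):\beta^{\ABC}(\sqrt n\,h)\ge\beta\},
\]
and $n^Q(h)$ is defined in the same way. Finally, let $n_*(h)$ be the solution $n$ of
\begin{equation}\label{nstar}
\int\min\Big\{\frac{n\,h(t)^2}{\sigma(t)},\ \sqrt n\,|h(t)|\Big\}\,dt=\|A\|_2 .
\end{equation}

\begin{theorem}\label{power}
\textup{(a)} Let $0<\alpha\le0.1$ and $\alpha<\beta<1$. There is a constant $C$, depending only on $\alpha$ and $\beta$, such that for all $\U$ and $h$,
\[
C^{-1}n_*(h)\le n^{\ABC}(h)\le Cn_*(h)\qquad\text{and}\qquad n^Q(h)\le Cn^{\ABC}(h).
\]
\textup{(b)} Let $0<\alpha<1$. Along any sequence of processes with $Z\xrightarrow{d}N$,
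\[
\limsup\ \sup_h\,\{\beta^{\ABC}(h)-\beta^Q(h)\}\le0 .
\]
\end{theorem}

Equation \eqref{nstar} involves $h$ only through $|h|$. Sign changes, however numerous, therefore alter the required sample size by at most the factor $C^2$. This supports the use of the area test for crossing curves. Its advantage over the quadratic test is bounded, however. By part (b), the advantage disappears at every alternative whenever the normal approximation becomes correct.

\section{Extremal Designs}
Fix $\varepsilon\in(0,e^{-1})$ and $p\in(0,1]$, and take the window $[2,3-\varepsilon]$. Let $\omega(t)$ equal $0$ on $[0,1]$, $\varepsilon(t-1)$ on $[1,2]$, and $\varepsilon/(3-t)$ on $[2,3-\varepsilon]$. In both groups, use the hazards
\[
\alpha_1=\omega'/(1+\omega),\qquad\alpha_2=(\log2)\,1_{[0,1]}\qquad\text{on }[0,3-\varepsilon],
\]
and unit hazards afterwards. Subjects enter at time $0$ with probability $p$, and otherwise at time $1$. Independently, they are censored at time $2$ with probability $1/2$, and otherwise at a uniform time in $(2,3)$.

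\begin{theorem}\label{designs}
In these designs the following holds as $\varepsilon\to0$.

\textup{(a)} For $p=1$, we have $Z\xrightarrow{d}N$. Moreover, for $\alpha,\beta$ as in Theorem \ref{power}(a), there are functions $h$ with exactly one sign change for which $n^{\ABC}(h)/n^Q(h)\to\infty$.

\textup{(b)} For a suitable $p=p(\varepsilon)$, we have $Z\xrightarrow{d}(N^2-1)/\sqrt2$.

Consequently, the skewness of the ABC limit has infimum $0$ and supremum $\sqrt8$ over competing risks designs. If $a,b\ge0$ satisfy $P(T-ET>a\sqrt{2Vx}+bc\lambda x)\le e^{-x}$ for all such designs and all $x>0$, then $a\ge1$ and $b\ge1$.
\end{theorem}

The chi-square limit arises from the competing risk. When few subjects enter early, the probability of an early competing event is poorly estimated. This adds a small common factor to the error of the CIF at all later times. A small shift changes an expected absolute value quadratically, so the area responds to the square of this factor.

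\section{Conclusion and Discussion}
The standardized ABC limit obeys the same Laurent--Massart bound as a standardized Gaussian quadratic form, and has the same maximal skewness. It is close to normal exactly when no single eigenvalue of $A$ carries a substantial part of $\tr A^2$. In that regime the area test has no asymptotic power advantage over the weighted Cram\'er--von Mises test.

These statements concern the Gaussian limit and the Gaussian multiplier bootstrap. They do not give the speed at which $T_n^{\ABC}$ approaches its limit, and the designs of Section 6 are deliberately extreme. The bound in Corollary \ref{boot} is conservative, so bootstrap quantiles remain preferable at conventional levels. We have not computed the constant in Theorem \ref{power}(a), and that result leaves room for bounded efficiency gains of the area test in particular designs. It remains open whether $Ee^{\theta Z}$ is always bounded by the exact moment generating function of $(N^2-1)/\sqrt2$ for $\theta>0$.

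\appendix
\section*{Appendix}
Appendix A contains the auxiliary results, and Appendix B the proofs of the results in the main text.

\section{Auxiliary Results}
Approximate $u$ in $L^1(\mu)$ by simple functions with values in the unit sphere. By Minkowski's inequality, $T$ then converges in every $L^q$, $q<\infty$, and $A$ converges in trace norm. For Theorem \ref{tail} (by Fatou's lemma) and for \eqref{k3}, it therefore suffices to treat
\begin{equation}\label{finite}
T(z)=\sum_iw_i|X_i|,\qquad X_i=\langle u_i,z\rangle,\qquad A=\sum_iw_iu_iu_i^\top ,
\end{equation}
with finitely many weights $w_i>0$ and $z$ standard normal in $\mathbb R^d$. Write $\rho_{ij}=\langle u_i,u_j\rangle$, and let $\partial_i$ be the derivative in direction $u_i$.

We use two integration by parts formulas of Stein type; compare Goldstein and Reinert (2005). For convex $g$, the derivative $g''$ is a measure, and $E[\chi g'']$ means $\int\chi\phi\,dg'$. In one-dimensional expectations the argument $N$ is often omitted. Let $\phi_s$ be the centered normal density with variance $s$, and put
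\[
e_r=\phi_{1-r^2}/\phi,\qquad m=c\int_0^1e_r\,dr,\qquad\psi=c\int_0^1(1-r)e_r\,dr .
\]

\begin{lemma}\label{stein}
The functions $m$ and $\psi$ are positive, bounded, continuous, even and decreasing in $|x|$. They satisfy $Em=c$, $E\psi=c/2$ and $\psi\ge(1-c^2)m$. Let $g$ be convex of at most exponential growth, or smooth with polynomially bounded derivatives. Then
\begin{equation}\label{ibp}
E[\sign(N)g'(N)]=E[mg''],\qquad E[(|N|-c)g(N)]=E[\psi g''] .
\end{equation}
In the smooth case, also
\begin{equation}\label{mix}
E[(|N|-c)g(N)]=c\int_0^1\big\{Eg(N)-Eg(\sqrt{1-r^2}\,N)\big\}\frac{dr}{r^2}.
\end{equation}
\end{lemma}

\begin{proof}
Each $e_r$ is even, decreases in $|x|$ and has mean one. Moreover, $m(0)=c\pi/2$ and $\psi(0)=c(\pi/2-1)$. Both $1-r$ and $e_r(x)/e_r(0)$ decrease in $r$, so Chebyshev's association inequality gives $\psi(x)/m(x)\ge\psi(0)/m(0)=1-c^2$.

Let $x\ge0$ and substitute $s=r/\sqrt{1-r^2}$. This gives the classical formula
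\[
m(x)=c\int_0^\infty\frac{e^{-s^2x^2/2}}{1+s^2}\,ds=\frac{\bar\Phi(x)}{\phi(x)}
\]
and, after one integration by parts,
\[
m(x)-\psi(x)=c\int_0^\infty\frac{se^{-s^2x^2/2}}{(1+s^2)^{3/2}}\,ds=c\{1-xm(x)\}.
\]
Thus $m\phi=\bar\Phi(|x|)$ and $\psi\phi=(1+c|x|)\bar\Phi(|x|)-c\phi$ on $\mathbb R$. The latter function is continuously differentiable, because $\phi(0)=c/2$. Hence $(m\phi)'=-\sign(x)\phi$ and $(\psi\phi)''=(|x|-c)\phi$ as distributions, which proves \eqref{ibp}. Finally,
\[
\frac{d}{dr}Eg(\sqrt{1-r^2}N)=-rE[e_rg''].
\]
By Fubini's theorem, the right-hand side of \eqref{mix} therefore equals $E[\psi g'']$.
\end{proof}

The next lemma allows us to replace $m$ and $\psi$ almost by their means. Replacing them by their maxima would not give the optimal constant in Theorem \ref{tail}.

\begin{lemma}\label{oned}
For every convex Lipschitz function $k$ on $\mathbb R$,
\begin{align}
E[\psi k'^2e^k]&\le0.53\,c\,E[k'^2e^k],\label{o1}\\
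E[mk'^2e^k]&\le1.14\,c\,E[k'^2e^k],\label{o2}\\
E[mk'^2e^k]&\le c\,E[k'^2e^k]+E[mk''e^k].\label{o3}
\end{align}
\end{lemma}

\begin{proof}
By mollification, we may assume that $k$ is smooth. For $\chi\in\{m,\psi\}$, put $D_\chi(x)=\int_{-\infty}^x(\chi-E\chi)\phi$. This function is odd, and it is nonnegative for $x\ge0$, where
\[
D_m=c\bar\Phi-(\phi-x\bar\Phi),\qquad D_\psi=c\bar\Phi-(1+cx/2)(\phi-x\bar\Phi).
\]
On $[0,\infty)$, the derivative $D_\chi'$ changes sign once and decreases while it is positive. Tabulated values of $\phi$ and $\Phi$ give
\begin{align*}
D_m(0.6)&<0.0502,&0<D_m'(0.6)&<0.009,&D_m'(0.7)&<0,\\
D_\psi(0.8)&<0.0105,&0<D_\psi'(0.8)&<0.001,&D_\psi'(0.9)&<0 .
\end{align*}
Therefore
\begin{equation}\label{Dmax}
\max D_m<0.052<\frac1{24c},\qquad\max D_\psi<0.011 .
\end{equation}

We have $D_\chi(x)\le2\Phi(x)\max D_\chi$ for all $x$. By symmetry, every half-line $B$ thus satisfies
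\[
E[(\chi-E\chi)1_B]\le2P(N\in B)\max D_\chi .
\]
The function $k'^2e^k=4\{(e^{k/2})'\}^2$ is the square of a monotone function. Each of its superlevel sets is a union of at most two disjoint half-lines. Integration over the levels gives
\[
E[\chi k'^2e^k]\le(E\chi+2\max D_\chi)\,E[k'^2e^k].
\]
Together with \eqref{Dmax}, this proves \eqref{o1} and \eqref{o2}.

For \eqref{o3}, add a constant and reflect if necessary, so that $k(0)=0$ and $k'(0)=-a\le0$. With $D=D_m$, integration by parts gives
\[
E[(m-c)k'^2e^k]=-\int Dk'^3e^k\,dx-2\int Dk'k''e^k\,dx=:I_1+I_2 .
\]
Outside the interval $J=\{x>0:k'(x)<0\}$, we have $Dk'\ge0$. On $J$, we have $|k'|\le a$, $e^k\le1$ and $D\le cm\phi$. Since $\int_J2|k'|k''\,dx\le a^2$, it follows that
\begin{equation}\label{I2}
I_2\le\min\Big\{\frac{a^2}{24c},\ 2ac\,E[mk''e^k]\Big\}.
\end{equation}

To bound $I_1$, pair $x>0$ with $-x$, and let $b=\max\{-k'(x),0\}\le a$. Convexity gives $|k'(-x)|\ge a$ and $k(-x)\ge ax$. If $b>0$, it also gives $k(x)\le-bx$. The pair therefore contributes at most
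\[
-D(x)\,(a^3e^{ax}-b^3e^{-bx})\le-2a^4xD(x).
\]
For the last inequality, use $b^3e^{-bx}\le a^3e^{-ax}$ if $ax\le3$, and $e^{ax}-1\ge2ax$ otherwise. Since $\int_0^\infty xD\,dx=c/4-c/2+c/3=c/12$, we obtain $I_1\le-ca^4/6$. If $2ac\ge1$, the first bound in \eqref{I2} gives $I_1+I_2\le0$. If $2ac<1$, the second gives \eqref{o3}.
\end{proof}

In the setting \eqref{finite}, we have $\partial_i^2T=2\sum_jw_j\rho_{ij}^2\delta_0(X_j)$. Expectations involving this measure are taken first along lines parallel to $u_i$. For continuous $F\ge0$, this gives
\begin{equation}\label{kink}
E[F\,\partial_i^2T]=c\sum_jw_j\rho_{ij}^2E_jF,\qquad\text{where }E_j=E[\,\cdot\mid X_j=0].
\end{equation}
Exponential tilting can only reduce these singular terms. The argument is of the type used by \v Sid\'ak (1967).

\begin{lemma}\label{corr}
For $\theta\ge0$ and $\chi\in\{m,\psi\}$,
\[
E[\chi(X_i)e^{\theta T}\partial_i^2T]\le E[\chi(X_i)\partial_i^2T]\;Ee^{\theta T}.
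\]
\end{lemma}

\begin{proof}
Given $X_j=0$, write $z=X_ie+z'$, with a fixed vector $e$ and a centered Gaussian vector $z'$ independent of $X_i$. The function $x\mapsto E_je^{\theta T(xe+z')}$ is even and convex, so it increases in $|x|$. Chebyshev's association inequality yields
\[
E_j[\chi(X_i)e^{\theta T}]\le E_j\chi(X_i)\,E_je^{\theta T}.
\]
Jensen's inequality in the direction $u_j$ gives $E_je^{\theta T}\le Ee^{\theta T}$. Now apply \eqref{kink}.
\end{proof}

Finally, recall a consequence of the inequality of Ehrhard (1983): a convex function of a Gaussian vector has the law of a convex nondecreasing function of $N$ (Valettas, 2019, Lemma 2.2). Quantile functions converge under the approximation above. Hence, for every $\U$,
\begin{equation}\label{ehr}
Z\overset{d}{=}g(N)\quad\text{for a convex nondecreasing function }g .
\end{equation}

\section{Proofs}
\begin{proof}[Proof of Theorem \ref{tail}]
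Assume \eqref{finite} and put $G_0=E|\nabla T|^2=\sum_iw_iE[\sign(X_i)\partial_iT]$. Applying \eqref{ibp} to $T$ along each direction $u_i$ gives
\[
V=\sum_iw_iE[\psi(X_i)\partial_i^2T],\qquad G_0=\sum_iw_iE[m(X_i)\partial_i^2T].
\]
In particular, $G_0\le V/(1-c^2)$ by Lemma \ref{stein}, and so $0.53\,G_0\le1.46\,V$.

Fix $\theta$ with $y=c\lambda\theta\in(0,1)$. Define
\[
\Lambda(\theta)=\log Ee^{\theta(T-ET)},\qquad E^\theta F=\frac{E[Fe^{\theta T}]}{Ee^{\theta T}},\qquad G=E^\theta|\nabla T|^2<\infty .
\]
Applying \eqref{ibp} to $e^{\theta T}$ gives
\begin{align}
\Lambda'(\theta)&=\sum_iw_iE^\theta\big[\psi(X_i)\{\theta\,\partial_i^2T+\theta^2(\partial_iT)^2\}\big],\label{id1}\\
\theta G&=\sum_iw_iE^\theta\big[m(X_i)\{\theta\,\partial_i^2T+\theta^2(\partial_iT)^2\}\big].\label{id2}
\end{align}
By Lemma \ref{corr}, the terms containing $\partial_i^2T$ sum to at most $\theta V$ in \eqref{id1}, and to at most $\theta G_0$ in \eqref{id2}. For the remaining terms, condition on the component $z'$ of $z$ orthogonal to $u_i$, and apply Lemma \ref{oned} to $k(x)=\theta T(xu_i+z')$. Then use
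\[
\sum_iw_i(\partial_iT)^2=\langle A\nabla T,\nabla T\rangle\le\lambda|\nabla T|^2 .
\]
Inequalities \eqref{o1}, \eqref{o2} and \eqref{o3} yield, in this order,
\begin{equation}\label{system}
\Lambda'(\theta)\le\theta(V+0.53\,yG),\qquad G\le G_0+1.14\,yG,\qquad G\le2G_0+yG .
\end{equation}

We claim that
\begin{equation}\label{claim}
0.53\,G\le V\,\frac{3/2-y}{(1-y)^2}.
\end{equation}
For $y\le3/4$, the second inequality in \eqref{system} gives $0.53\,G\le1.46\,V/(1-1.14y)$. This implies \eqref{claim}, because on $[0,3/4]$
\[
(1.5-y)(1-1.14y)-1.46(1-y)^2=0.04+0.21y-0.32y^2>0 .
\]
For $y\ge3/4$, the third inequality gives $0.53\,G\le2.92\,V/(1-y)$, and $2.92(1-y)\le1.5-y$. This proves \eqref{claim}. Inserting it into the first inequality gives
\[
\Lambda'(\theta)\le\theta V\,\frac{1-y/2}{(1-y)^2}=\frac{d}{d\theta}\,\frac{\theta^2V}{2(1-c\lambda\theta)} .
\]
Integration from $0$ proves the first assertion. The first bound in \eqref{LM} is the usual Chernoff bound for sub-gamma variables (Boucheron et al., 2013, Section 2.4). The second follows from \eqref{Vbounds}.
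\end{proof}

\begin{proof}[Proof of Theorem \ref{skew}]
\emph{Upper bound in \eqref{k3}.} Put $f(x)=|x|-c$. Since $\tr A^3=\sum_{i,j,l}w_iw_jw_l\rho_{ij}\rho_{il}\rho_{jl}$, it suffices to show that any three jointly Gaussian standard normal variables satisfy
\begin{equation}\label{triple}
E[f(X_1)f(X_2)f(X_3)]\le c^3\rho_{12}\rho_{13}\rho_{23}.
\end{equation}
By continuity, assume that their covariance matrix is nonsingular. Put $g(t)=E[f(X_2)f(X_3)\mid X_1=t]$ and
\[
x=\rho_{23},\qquad b=r^2\rho_{12}\rho_{13},\qquad s_j=(1-r^2\rho_{1j}^2)^{1/2},\qquad S=s_2s_3\le1-|b| .
\]
Reduce the variance of $X_1$ to $1-r^2$, keeping the conditional law of $(X_2,X_3)$. The pair then has standard deviations $s_2,s_3$ and covariance $x-b$. Since $v$ is convex with $v'=\arcsin$, its tangent at $x$ gives
\begin{align*}
c^{-2}Eg(\sqrt{1-r^2}N)&=S\,v\Big(\frac{x-b}S\Big)+(1-s_2)(1-s_3)\\
&\ge v(x)+(1-S)\big(1-\sqrt{1-x^2}\big)-b\arcsin x\ \ge\ v(x)-bx .
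\end{align*}
The last step uses $1-S\ge|b|$ and $|\arcsin x-x|\le1-\sqrt{1-x^2}$, which follows by differentiation. As $Eg(N)=c^2v(x)$, identity \eqref{mix} proves \eqref{triple}.

\emph{Lower bound in \eqref{k3}.} We use a Brownian representation, as does Chen (2023), whose convexity theorem implies that the third cumulant is nonnegative. In \eqref{finite}, let $z=B_1$ for a standard Brownian motion $B$. Put
\[
D_t=E[\nabla T(B_1)\mid B_t],\qquad M_t=\int_0^t\langle D_r,dB_r\rangle ,
\]
so that $M_1=T-ET$. For $t<1$, $D_t$ is a bounded smooth function of $B_t$ with derivative
\[
H_t=2\sum_jw_j\,\phi_{1-t}(\langle u_j,B_t\rangle)\,u_ju_j^\top .
\]
It\^o's formula for $M^3$ and the Clark--Ocone formula for $|D_t|^2$ give
\[
EM_1^3=3\int_0^1E[M_t|D_t|^2]\,dt=6\int_0^1\!\!\int_0^tE\langle D_r,H_tD_t\rangle\,dr\,dt .
\]
The law of $(B_r)_{r\le t}$ given $X_i=0$ has density $2\phi_{1-t}(\langle u_i,B_t\rangle)/c$ with respect to its unconditional law. Therefore
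\begin{equation}\label{square}
EM_1^3=3c\sum_iw_iE_iY_i^2,\qquad Y_i=\int_0^1\langle D_t,u_i\rangle\,dt .
\end{equation}

The vector $\xi=\sqrt{12}\int_0^1(B_t-tB_1)\,dt$ is standard normal and independent of $B_1$. Under each $E_i$, it is thus still standard normal, with $\Cov(B_t,\xi)=\sqrt3\,t(1-t)I$. Bessel's inequality gives $E_iY_i^2\ge|b_i|^2$ for $b_i=E_i[Y_i\xi]$. Under $E_i$, the variable $\langle u_j,B_t\rangle$ has variance $t-t^2\rho_{ij}^2$. Gaussian integration by parts therefore yields
\[
b_i=\sqrt3\int_0^1t(1-t)E_i[H_t]u_i\,dt=\sqrt3\,c\sum_jw_jK_{ij}u_j,\qquad K_{ij}=\int_0^1\frac{t(1-t)\rho_{ij}}{(1-t^2\rho_{ij}^2)^{1/2}}\,dt .
\]
Here $K_{ij}-\rho_{ij}/6$ is a power series in $\rho_{ij}$ with nonnegative coefficients. By Schur's product theorem, it defines a positive semidefinite matrix. So does $\langle Au_i,u_j\rangle$, and hence
\[
\sum_iw_i\langle b_i,Au_i\rangle\ge\frac{\sqrt3\,c}6\sum_{i,j}w_iw_j\rho_{ij}\langle Au_i,u_j\rangle=\frac{\sqrt3\,c}6\tr A^3 .
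\]
Since $\sum_iw_i|Au_i|^2=\tr A^3$, the Cauchy--Schwarz inequality gives $\sum_iw_i|b_i|^2\ge c^2\tr A^3/12$. With \eqref{square}, this proves the lower bound.

\emph{Optimality.} Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^d$, and let $u_t=t$. Then $\tr A^3=d^{-2}$, and $T=c_d|z|$ with $c_d\sim c/\sqrt d$. The third cumulant of $|z|$ equals $E|z|\,(1-2\Var|z|)\sim1/(4\sqrt d)$. So the constant $1/4$ is optimal. In the designs of Theorem \ref{designs}(b), we have $EZ^3\to\sqrt8$, while $c^3\tr A^3/V^{3/2}\le\sqrt8$ by \eqref{Vbounds}. So the upper constant is optimal as well.

\emph{Distance to the normal law.} The inequalities in \eqref{zol} follow from \eqref{k3} and \eqref{Vbounds}. For the equality we use the sign change argument of Karlin and Novikoff (1963); see also Mattner and Shevtsova (2019). With $g$ from \eqref{ehr}, the set $J=\{x:g(x)\le x\}$ is an interval. The function $\Delta(x)=P(Z>x)-P(N>x)$ is nonpositive on $J$ and nonnegative outside. Also, $\int\Delta\,dx=\int x\Delta\,dx=0$. Unless $\Delta=0$, this forces $J$ to have two distinct finite endpoints. Let $F'$ be convex of polynomial growth, and let $L$ be the affine function that agrees with $F'$ at these endpoints. Then
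\[
EF(Z)-EF(N)=\int(F'-L)\Delta\,dx\ge0 .
\]
Applying this to $x^3/6\pm f$, where $f''$ is $1$-Lipschitz, gives $|Ef(Z)-Ef(N)|\le EZ^3/6$. Equality holds for $f=x^3/6$.

Finally, $(\lambda/\|A\|_2)^3\le\tr A^3/\|A\|_2^3\le\lambda/\|A\|_2$. If $\lambda/\|A\|_2\to0$, then $\zeta_3(Z,N)\to0$, which implies weak convergence. Conversely, if $Z\xrightarrow{d}N$, then $EZ^3\to0$ by the uniform moment bounds that follow from Theorem \ref{tail}. Hence $\lambda/\|A\|_2\to0$ by \eqref{zol}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{boot}]
Apply \eqref{LM} conditionally on the data, with $x=\log(1/\alpha)$. If the bootstrap process vanishes, both sides are zero. The proposed test thus rejects only if the wild bootstrap test does. The latter has asymptotic level $\alpha$ by Theorem 6 of Mack et al.\ (2026).
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Put $a_t=h(t)/\sigma(t)$, $\|a\|^2=\int a^2d\mu$ and $\ell(x)=E|N+x|-c$. Then
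\[
S:=ET_h-ET=\int\ell(a_t)\,\mu(dt).
\]
Since $\ell''=2\phi$, the ratio $\ell(x)/x^2$ decreases and $\ell(x)/x$ increases for $x>0$. As $\ell(1)>1/3$,
\begin{equation}\label{ell}
\tfrac13\min(x^2,|x|)\le\ell(x)\le\min(cx^2/2,|x|).
\end{equation}

For $k\ge1$, the kernel $\rho^k$ has norm at most $\lambda$ on $L^2(\mu)$, because entrywise multiplication by a correlation kernel does not increase the operator norm. Expansion in Hermite polynomials therefore gives
\[
\Var\int f_t(X_t)\,\mu(dt)\le\lambda\int\Var f_t(N)\,\mu(dt).
\]
For $f_t(x)=|x+a_t|-|x|$, we have $\Var f_t(N)\le\min(a_t^2,4)\le6\ell(a_t)$. With $\eta=S/\sqrt V$, it follows that
\begin{equation}\label{shift}
\frac{T_h-ET}{\sqrt V}=Z+\eta+R,\qquad ER=0,\qquad ER^2\le\frac{6\lambda}{\sqrt V}\,\eta\le11\eta .
\end{equation}
Likewise, $Q_h=Q_0+\|a\|^2+2\int a_tX_t\,\mu(dt)$ and $\Var Q_0=2\|A\|_2^2$. Let $Z_Q$ be the standardized version of $Q_0$, and put $\eta_Q=\|a\|^2/(\sqrt2\|A\|_2)$. Then
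\begin{equation}\label{shiftQ}
\frac{Q_h-EQ_0}{\sqrt2\|A\|_2}=Z_Q+\eta_Q+R_Q,\qquad ER_Q=0,\qquad ER_Q^2\le\frac{\sqrt8\,\lambda}{\|A\|_2}\,\eta_Q .
\end{equation}
By \eqref{ell} and \eqref{Vbounds}, we always have $\eta\le\eta_Q$. Put $z_\alpha=\Phi^{-1}(1-\alpha)$.

(a) Both standardized critical values are at most $\alpha^{-1/2}$. By Chebyshev's inequality, there is $\eta_+=\eta_+(\alpha,\beta)$ such that $\eta\ge\eta_+$ implies $\beta^{\ABC}(h)\ge\beta$, and $\eta_Q\ge\eta_+$ implies $\beta^Q(h)\ge\beta$. In particular,
\begin{equation}\label{nQ}
n^Q(h)\le\sqrt2\,\eta_+\|A\|_2/\|a\|^2\le\sqrt2\,\eta_+n_*(h).
\end{equation}

Next we show that there is $\eta_-=\eta_-(\alpha,\beta)>0$ such that $\eta\le\eta_-$ implies $\beta^{\ABC}(h)<\beta$. Otherwise, there is a sequence of processes and alternatives with $\eta\to0$ and power at least $\beta$. The corresponding functions in \eqref{ehr} are locally uniformly bounded, by Chebyshev's inequality. A subsequence therefore converges locally uniformly to a convex nondecreasing function $g$. By the uniform moment bounds and Theorem \ref{skew}, $g(N)$ has mean $0$, variance $1$ and third moment at most $\sqrt8$.

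The standardized critical values converge to $g(z_\alpha)$. Hence \eqref{shift} gives $P\{g(N)\ge g(z_\alpha)\}\ge\beta>\alpha$. By convexity, $g$ must equal a constant $-b$ on $(-\infty,z_\alpha]$. Then $Y=g(N)+b\ge0$ satisfies $P(Y>0)\le\alpha$, $EY=b>0$ and $EY^2=1+b^2$. The inequality $EY^3\ge(EY^2)^2/EY$ gives
\[
\sqrt8\ge Eg(N)^3\ge1/b-b,\qquad\text{so that}\qquad b\ge\sqrt3-\sqrt2 .
\]
Since $g$ is convex and $z_\alpha>0$, the density of $Y$ on $(0,\infty)$ is nonincreasing. Given $Y>0$, its law is thus a mixture of uniform laws on intervals $(0,x)$. This implies $(EY)^2\le\frac34P(Y>0)EY^2$. We obtain $\alpha\ge\frac43b^2/(1+b^2)>0.12$, a contradiction.

By \eqref{ell} and \eqref{Vbounds}, the value of $\eta$ for the alternative $\sqrt n\,h$ is within universal factors of the left-hand side of \eqref{nstar} divided by $\|A\|_2$. Multiplying $n$ by $r\ge1$ multiplies that side by at least $\sqrt r$. The thresholds $\eta_\pm$ therefore give the two-sided bound on $n^{\ABC}$, and \eqref{nQ} completes part (a).

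(b) By Theorem \ref{skew}, $\lambda/\|A\|_2\to0$. So $Z_Q\xrightarrow{d}N$ by Lyapunov's theorem. Moreover, $R/(1+\eta)$ and $R_Q/(1+\eta_Q)$ tend to zero in $L^2$, uniformly in $h$. By \eqref{shift} and \eqref{shiftQ}, uniformly in $h$,
\[
\beta^{\ABC}(h)=\Phi(\eta-z_\alpha)+o(1),\qquad\beta^Q(h)=\Phi(\eta_Q-z_\alpha)+o(1).
\]
The claim follows from $\eta\le\eta_Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{designs}]
The overall survival function is $K(t)=2^{-t}$ on $[0,1]$. On $[1,3-\varepsilon]$, we have $K=1/\{2(1+\omega)\}\in[1/4,1/2]$, $F_1=K\omega$ and $F_2=1/2$. Up to a common factor, $y$ equals $pK$ on $(0,1]$, $K$ on $(1,2]$, and $\varepsilon K/(2\omega)$ on $(2,3-\varepsilon]$. With this normalization,
\[
\int_0^1\frac{\alpha_2}{y}\,du=\frac1p,\qquad\int_0^s\frac{\alpha_1}{y}\,du=\frac{2\omega(s)^2}\varepsilon\quad(2\le s\le3-\varepsilon).
\]
For $s\le t$ in the window, \eqref{cov} is therefore proportional to
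\[
F_1(s)F_1(t)\Big\{\frac2\varepsilon\,\frac{\omega(s)}{\omega(t)}+\frac1p\Big\}.
\]
Change time to $r=-\log(3-t)\in[0,L]$, where $L=\log(1/\varepsilon)$. Then
\[
\rho(r,r')=\varrho+(1-\varrho)e^{-|r-r'|},\qquad\varrho=\frac{\varepsilon}{\varepsilon+2p},
\]
and $\mu$ is proportional to $F_1\,dt=\varepsilon K\,dr$. Rescale $\U$ so that $\mu$ is a probability measure. Its density then lies between $1/(2L)$ and $2/L$.

(a) For $p=1$, we have $\varrho\le1/L$. Hence $\lambda\le\sup_r\int\rho(r,\cdot)\,d\mu\le5/L$, and $\|A\|_2^2$ is of exact order $1/L$. Theorem \ref{skew} gives $Z\xrightarrow{d}N$. Now take $h/\sigma=\sin(2\pi r)1_{[0,1]}(r)$. Both $\int|h|\,dt$ and $\int h^2/\sigma\,dt$ are of order $1/L$. By \eqref{nstar}, $n_*(h)$ is at least of order $L$. By \eqref{nQ}, $n^Q(h)=O(\sqrt L)$. Theorem \ref{power}(a) completes the argument.

(b) Choose $p$ such that $\varrho=L^{-1/4}$, which is possible for small $\varepsilon$. Then $\lambda\ge\iint\rho\,d\mu\,d\mu\ge\varrho$. Since $|v'|\le\pi/2$, formula \eqref{moments} gives
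\[
V\le c^2v(\varrho)+4/L=\{1+o(1)\}\,c^2\varrho^2/2 .
\]
With \eqref{Vbounds}, this shows that $c\lambda/\sqrt{2V}\to1$. Let $e$ be a leading unit eigenvector of $A$. Then
\[
\Cov\{T,W(e)^2\}=c\int\langle u_t,e\rangle^2\,\mu(dt)=c\lambda .
\]
So the correlation between $Z$ and $\{W(e)^2-1\}/\sqrt2$ tends to one, and their difference tends to zero in $L^2$.

The statement on skewness follows from (a), (b), \eqref{zol} and the uniform moment bounds. Finally, suppose that the tail bound holds with constants $a$ and $b$. Passing to the limit in (a) and (b) gives, for all $x>0$,
\[
P(N>a\sqrt{2x})\le e^{-x},\qquad P(N^2>1+2a\sqrt x+2bx)\le e^{-x}.
\]
Letting $x\to\infty$ shows that $a\ge1$ and $b\ge1$.
\end{proof}

\begin{proof}[Proof of Remark \ref{working}]
Rescale so that $\int\sigma\,dt=1$. Since $c<1.96\sqrt{V^\circ}$, the test rejects exactly when $T>x_0:=c+1.96\sqrt{V^\circ}\approx1.633$. By Jensen's inequality, $T^2\le Q_0$, and $EQ_0=1$. Sz\'ekely and Bakirov (2003) show that $P(Q\ge x)\le P(N^2\ge x)$ for $x\ge1.54$ and every nonnegative quadratic form $Q$ of centered Gaussian variables with $EQ=1$. Hence $P(T>x_0)\le P(|N|>x_0)$. In the designs of Section 6, fix $\varepsilon$ and let $p\to0$. Then $\varrho\to1$ and $T\xrightarrow{d}|N|$, so the bound is approached.
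\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Bretagnolle, J., Dacunha-Castelle, D. and Krivine, J.-L. (1966). Lois stables et espaces $L^p$. \emph{Ann. Inst. H. Poincar\'e B} 2.
\item Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13.
\item Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.
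\item del Barrio, E., Gin\'e, E. and Matr\'an, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Ann. Probab.} 27.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53.
\item Goldstein, L. and Reinert, G. (2005). Distributional transformations, orthogonal polynomials, and Stein characterizations. \emph{J. Theoret. Probab.} 18.
\item Gray, R. J. (1988). A class of $K$-sample tests for comparing the cumulative incidence of a competing risk. \emph{Ann. Statist.} 16.
\item Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific J. Math.} 13.
\item Kock, A. B. and Preinerstorfer, D. (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. \emph{Bernoulli} 29.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
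\item Lin, X. and Xu, Q. (2010). A new method for the comparison of survival distributions. \emph{Pharm. Stat.} 9.
\item Liu, T., Ditzhaus, M. and Xu, J. (2020). A resampling-based test for two crossing survival curves. \emph{Pharm. Stat.} 19.
\item Lyu, J., Chen, J., Hou, Y. and Chen, Z. (2020). Comparison of two treatments in the presence of competing risks. \emph{Pharm. Stat.} 19.
\item Mack, S., Ditzhaus, M., Munko, M. and Pauly, M. (2026). Inference for competing risks based on area between curves statistics. arXiv:2601.16368.
\item Mattner, L. and Shevtsova, I. (2019). An optimal Berry--Esseen type theorem for integrals of smooth functions. \emph{ALEA} 16.
\item Nabeya, S. (1951). Absolute moments in 2-dimensional normal distribution. \emph{Ann. Inst. Statist. Math.} 3.
\item Nourdin, I. and Peccati, G. (2015). The optimal fourth moment theorem. \emph{Proc. Amer. Math. Soc.} 143.
\item Paouris, G. and Valettas, P. (2018a). A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.} 46. arXiv:1611.01723.
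\item Paouris, G. and Valettas, P. (2018b). On Dvoretzky's theorem for subspaces of $L_p$. \emph{J. Funct. Anal.} 275.
\item Pepe, M. S. (1991). Inference for events with dependent risks in multiple endpoint studies. \emph{J. Amer. Statist. Assoc.} 86.
\item \v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62.
\item Sz\'ekely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126.
\item Valettas, P. (2019). On the tightness of Gaussian concentration for convex functions. \emph{J. Anal. Math.} 139. arXiv:1706.09446.
\end{list}}

\end{document}
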